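# When Projection Helps: TRAK Recovers the Optimal Datamodel in Overparameterized Kernel Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

TRAK is usually analyzed as an approximation to leave-one-out influence, and its random projection then appears as a source of error. But TRAK is evaluated by how well it predicts retraining on random subsets, and the best scores for that task form the linear datamodel. We determine this datamodel for kernel machines with a smooth convex loss and any number of parameters. The result holds for every fixed dataset on which training is stable and no two examples interact strongly. We then prove that ensembled TRAK, with explicit weights, converges to the datamodel when the projection dimension equals the degrees of freedom of a retrained model. For interpolating models this dimension is the subset size, and on balanced data no weights are needed. For least squares we also obtain datamodels and Data Shapley values without retraining. In an isotropic model we compute TRAK's linear datamodeling score exactly. It is optimal only at the critical dimension, while the score of exact leave-one-out can be arbitrarily close to zero.

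## 1 Introduction

### 1.1 Related work and contributions

Data attribution asks which training examples are responsible for a prediction. The standard test is counterfactual. One retrains on random subsets containing a fraction $\alpha$ of the $n$ examples, and correlates the outputs with the summed scores of the retained examples. This correlation is the *linear datamodeling score* (LDS), and the scores that maximize it form the *linear datamodel* (Ilyas et al., 2022). Fitting a datamodel can take tens of thousands of retrainings. TRAK (Park et al., 2023) reaches a comparable LDS with far fewer, by combining an ensemble, random projections and an approximate leave-one-out (ALO) formula (Rad and Maleki, 2020).

Existing theory compares TRAK with a different target, the influence of one example on the full-data fit. Tong et al. (2026) treat models with $d<n$ parameters, find that projection can cause large errors, and leave the overparameterized regime open. Hu et al. (2026) determine when a projection is large enough to preserve influence. Seth et al. (2026) describe projection as damping plus noise, and observe that the damping sometimes raises the LDS and sometimes lowers it. For group deletions, Rubinstein and Hopkins (2025) give sharp rates when the dimension and the group size are well below $\sqrt n$. Cui (2026) poses the high-dimensional problem for groups of size proportional to $n$ as open.

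This paper compares TRAK with the datamodel itself.

**Scope of our contributions.** We study the kernel machine that results from TRAK's linearization, with fixed gradient features and arbitrary $d$. We do not analyze feature learning. Our subsets are Bernoulli samples, our LDS uses Pearson rather than rank correlation, and we omit TRAK's final soft thresholding.

**Structural result:** The datamodel is asymptotically an ALO score, built from averaged residuals and a specific effective curvature. For least squares it has a closed form that needs no retraining.

**Positive result:** Suitably weighted TRAK converges to the datamodel when the projection dimension $k$ equals the expected degrees of freedom of a retrained model. For interpolating models on balanced data, the unweighted algorithm does so at $k=\alpha n$.

**Negative result:** In the isotropic interpolation model, every other limit of $k/n$ is strictly suboptimal, and so is exact leave-one-out. Near the interpolation threshold, with $\alpha=1/2$, the LDS of exact leave-one-out tends to $0$ while that of TRAK tends to $\sqrt{2/3}$.

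Several ingredients have precedents. That a sketch acts as a ridge penalty is due to Dereziński et al. (2020) and LeJeune et al. (2024). Lemma C.4 is the version we need. Patil and Du (2023) and Du and Patil (2024) show, for random or asymptotically free designs, that the *mean* of subsampled least-squares fits is a ridge fit with the same degrees of freedom. Datamodel coefficients are typically of order $n^{-1/2}$, so those equivalences do not determine them. Self-consistent diagonal approximations for resampling averages were derived heuristically by Malzahn and Opper (2003), and our choice of curvature follows the coherent potential idea of Soven (1967). Our main technical contribution is a proof that such an approximation gives the datamodel, for general losses and deterministic data.

### 1.2 Datamodels and the TRAK ensemble

Let $g_1,\dots,g_n\in\mathbb R^d$ be the training gradients, stacked as the rows of $G$, and let $g_{\rm new}$ be a random test gradient. A subset is a vector $\xi$ of independent Bernoulli($\alpha$) entries. Unless indicated otherwise, $\mathbb E$ averages over $\xi$ with the data fixed, and $\bar x=\mathbb Ex$. We consider two learners.

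- **(P) Penalized.** $\beta(\xi)$ minimizes $\sum_j\xi_j\ell_j(g_j^\top\beta)+\frac12\|\beta\|^2$. Labels and offsets are absorbed in the losses $\ell_j$, and the penalty level in the scale of $G$.
- **(I) Interpolating.** $\beta(\xi)$ is the minimum-norm solution of $g_j^\top\beta=y_j$ for all $j$ with $\xi_j=1$. Here $GG^\top$ is invertible, and we rescale so that $GG^\top\succeq I$.

Write $f(\xi)=g_{\rm new}^\top\beta(\xi)$. The leave-one-out and datamodel scores of example $i$ are

$$
\mathcal I^{\rm LOO}_i=f(\mathbf 1)-f(\mathbf 1-e_i),\qquad 
\mathcal I^{\rm DM}_i=\mathbb E[f\mid\xi_i=1]-\mathbb E[f\mid\xi_i=0].\tag{1}
$$

The second is a rescaled first-order Fourier coefficient of $f$ (Saunshi et al., 2023). At $\alpha=1/2$ it is the Data Banzhaf value (Wang and Jia, 2023).

For score vectors, put $\langle\mathcal I,\mathcal I'\rangle=\mathbb E_{\rm new}\sum_i\mathcal I_i\mathcal I'_i$, with norm $\|\mathcal I\|$. We define ${\rm LDS}(\mathcal I)$ as the correlation of $f-\mathbb Ef$ with $\sum_i(\xi_i-\alpha)\mathcal I_i$, over a fresh subset and test point. Since ${\rm Cov}(f,\xi_i)=\alpha(1-\alpha)\mathcal I^{\rm DM}_i$,

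$$
{\rm LDS}(\mathcal I)={\rm LDS}^*\,\frac{\langle\mathcal I,\mathcal I^{\rm DM}\rangle}{\|\mathcal I\|\,\|\mathcal I^{\rm DM}\|},\qquad
({\rm LDS}^*)^2=\frac{\alpha(1-\alpha)\|\mathcal I^{\rm DM}\|^2}{\mathbb E_{\rm new}{\rm Var}(f)}.\tag{2}
$$

Thus no attribution method exceeds ${\rm LDS}^*$. The TRAK ensemble has three steps.

**Step 1: Subsampling.** Train on $M$ independent subsets. A hat denotes an average over these models.

**Step 2: Random projection.** Draw independent standard Gaussian matrices $S_m\in\mathbb R^{d\times k}$, and set $\Phi_m=GS_m$.

**Step 3: Factorized averaging.** Given weights $v$ and multipliers $q$, report

$$
\mathcal I^{\rm TRAK}_i=q_i\cdot\frac1M\sum_{m=1}^M g_{\rm new}^\top S_m\big(\Phi_m^\top{\rm diag}(v)\Phi_m\big)^{-1}S_m^\top g_i.\tag{3}
$$

There is no ridge term in (3). The algorithm of Park et al. is *unweighted*: it takes $v=\mathbf 1$, and $q_i$ is the residual of example $i$ averaged over all $M$ models. For learner (I) this means $q=\hat\nu$, where $\nu=y-G\beta(\xi)$.

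## 2 Main theoretical contributions

### 2.1 Our theoretical framework

Put $K=GG^\top$ for (P). For (I), put $K=GG^\top-I$ and $\ell_j(u)=(y_j-u)^2/2$. In both cases $\beta(\xi)=G^\top a$, where

$$
a_j=\xi_jr_j,\qquad r_j=-\dot\ell_j(u_j),\qquad u=Ka.\tag{4}
$$

Define the curvatures, the influence kernel and the leverages by

$$
c_j=\xi_j\ddot\ell_j(u_j),\qquad \Sigma=K(I+{\rm diag}(c)K)^{-1},\qquad h_j=c_j\Sigma_{jj}.
$$

For (P), $\Sigma_{jl}=g_j^\top H^{-1}g_l$, where $H$ is the Hessian of the training objective.

We consider a sequence of datasets, with parameters $\Lambda\ge2$ and $\epsilon\ge n^{-1/2}$ that may depend on $n$. We write $x\lesssim y$ if $x\le\Lambda^Cy$ for all large $n$, with $C$ absolute, and $x=\tilde O(y)$ if $|x|\lesssim y$. Throughout, $C_0$ is a sufficiently large absolute constant.

**Assumption 2.1.** We have $\Lambda^{C_0}\epsilon\le1$ and $1/\Lambda\le\alpha\le1-1/\Lambda$, and the following hold.

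**(A1) Loss regularity.** Each $\ell_j$ is convex and $C^4$, with second, third and fourth derivatives bounded by $\Lambda$. Both $\|K\|$ and $\max_j|\dot\ell_j(0)|$ are at most $n^{O(1)}$.

**(A2) Stability and weak interactions.** With probability $1-n^{-\omega(1)}$ over $\xi$, we have $\|\Sigma\|\le\Lambda$, and every $i$ with $\xi_i=0$ satisfies $|r_i|\le\Lambda$ and $\max_{l\ne i}|\Sigma_{li}|\le\epsilon$.

**(A3) Test points.** The matrix $\Gamma=\mathbb E_{\rm new}\,g_{\rm new}g_{\rm new}^\top$ satisfies $n\Gamma\preceq\Lambda(I+G^\top G)$ and ${\rm tr}\,\Gamma(I+G^\top G)^{-1}\le\Lambda$.

No distribution for the training data and no model for the labels is assumed. Condition (A2) makes each pairwise interaction small, but their combined effect may be of order one. In the next two examples $\alpha$ is fixed, and the claims hold with probability tending to one over the data. Appendix D proves them.

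**Example 2.2 (Logistic regression).** Let the pairs $(g_i,y_i)$ be independent, not necessarily identically distributed, with $d=O(n)$. Suppose $\sqrt n\,g_i$ and $\sqrt n\,g_{\rm new}$ are uniformly sub-Gaussian. Then (P) with logistic loss satisfies Assumption 2.1 with $\Lambda=O(1)$ and $\epsilon=\log n/\sqrt n$.

If also $\mathbb E\|g_i\|^2$ and $\lambda_{\min}(n\Gamma)$ are bounded below, then $\|\mathcal I^{\rm DM}\|\ge n^{-o(1)}$, and the extra conditions of Theorem 2.7(c) hold with $\Lambda=n^{o(1)}$.

**Example 2.3 (Interpolation with power-law spectra).** Let $(g_i,y_i)$ be i.i.d., with $g_i,g_{\rm new}\sim N(0,\Gamma)$ and uniformly sub-Gaussian labels. Suppose $\liminf d/n>1$ and $\lambda_j(\Gamma)/\lambda_1(\Gamma)\asymp j^{-b}$, where either $b>1$, or $b\ge0$ and $d=O(n)$. After rescaling, (I) satisfies Assumption 2.1 with $\Lambda=O(\log n)$ and $\epsilon=O(\log n/\sqrt n)$. The imbalance $\chi$ of Theorem 2.7 is $\tilde O(\epsilon)$.

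If the labels contain independent additive Gaussian noise of fixed positive variance, then $\|\mathcal I^{\rm DM}\|\gtrsim1$.

### 2.2 Theoretical results

#### 2.2.1 Overview of the results

Table 1 lists the three approximations of the datamodel that we establish.

*Table 1. Distance to $\mathcal I^{\rm DM}$ after normalization, up to powers of $\Lambda$.*

| Score | Learner | Error | Result |
|---|---|---|---|
| ALO with effective curvature | convex loss | $\epsilon$ | Theorem 2.4 |
| Closed form | ridge or interpolation | $\epsilon$ | Theorem 2.5 |
| TRAK at the critical dimension | (P) or (I) | $\epsilon+\sqrt{\log n/M}$ | Theorem 2.7 |

#### 2.2.2 Subsampling step

Define the *effective curvatures* and the corresponding Hessian by

$$
w_j=\frac{\mathbb E[c_j(1-h_j)]}{\mathbb E[1-h_j]},\qquad H_w=I+G^\top{\rm diag}(w)G.\tag{5}
$$

**Theorem 2.4.** *Under Assumption 2.1, learner (P) satisfies $\|\mathcal I^{\rm DM}-\mathcal I^{\rm eff}\|\lesssim\epsilon$, where*

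$$
\mathcal I^{\rm eff}_i=\frac{\mathbb E[r_i\mid\xi_i=1]\;g_{\rm new}^\top H_w^{-1}g_i}{1-w_i\,g_i^\top H_w^{-1}g_i}.
$$

The proof is in Appendix B.1. Residuals and Hessians vary by order one between subsets. The theorem shows that their joint average nevertheless factorizes. The matrix $H_w$ differs from the mean Hessian: the leverage factors in (5) matter whenever the leverages are of order one.

#### 2.2.3 Least squares without retraining

By *least squares* we mean (I), or (P) with $\ell_j(u)=(y_j-u)^2/2$. Put $L=K+I$.

**Theorem 2.5.** *For least squares there is a unique positive diagonal matrix $D={\rm diag}(D_j)$ with*

$$
[L(L+D)^{-1}]_{jj}=\alpha\quad\text{for every }j.\tag{6}
$$

*Let $R=(L+D)^{-1}$. Under Assumption 2.1, $\|\mathcal I^{\rm DM}-\mathcal I^{\rm CF}\|\lesssim\epsilon$, where*

$$
\mathcal I^{\rm CF}_i=\frac{D_i\,(Ry)_i\,(RGg_{\rm new})_i}{\alpha(1-\alpha)}.\tag{7}
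$$

The proof, in Appendix B.2, includes a monotone iteration that computes $D$.

The Data Shapley value (Ghorbani and Zou, 2019) of the game $f$ is $\mathcal I^{\rm Sh}=\int_0^1\mathcal I^{\rm DM}\,d\alpha$, by the formula of Owen (1972).

**Corollary 2.6.** *For least squares, suppose $\|K\|$, $\|y\|^2/n$ and $n\|\Gamma\|$ are bounded. Suppose that for each fixed $\alpha$, Assumption 2.1 holds with $\Lambda^{C_0}\epsilon\to0$. Then $\|\mathcal I^{\rm Sh}-\int_0^1\mathcal I^{\rm CF}d\alpha\|\to0$.*

#### 2.2.4 Projection and averaging steps

The *critical dimension* $k^*$ is the expected degrees of freedom of a retrained model:

$$
k^*=\alpha n\ \text{ for (I)},\qquad k^*=\mathbb E\textstyle\sum_jh_j\ \text{ for (P)}.
$$

**Theorem 2.7.** *Let Assumption 2.1 hold, let $M\le n$, and suppose that*

$$
\delta=\epsilon+\sqrt{\frac{\log n}{M}}+\frac{|k-k^*|}{n}\le\Lambda^{-C_0}.
$$

*With probability at least $1-1/n$ over the $M$ subsets, the following hold, where $\mathbb E_S$ averages over the projections.*

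*(a) For (I), let $\chi=\max_jD_j/\min_jD_j-1$ and suppose $\chi\le\Lambda^{-C_0}$. Unweighted TRAK satisfies*

$$
\mathbb E_S\big\|\mathcal I^{\rm TRAK}-\alpha(1-\alpha)\mathcal I^{\rm DM}\big\|^2\lesssim(\delta+\chi)^2.
$$

*(b) For (I) with $v_j=1/D_j$ and $q_j=\hat\nu_j/D_j$, the same quantity is $\tilde O(\delta^2)$, whatever the value of $\chi$.*

*(c) For (P), suppose $\min_jw_j\ge1/\Lambda$ and ${\rm tr}\,K(I+K)^{-2}\ge n/\Lambda$. Let $v$ be the estimate of $w$ that replaces both expectations in (5) by ensemble averages, and let $q_j=\hat a_j/(1-\hat h_j)$. Then*

$$
\mathbb E_S\big\|\mathcal I^{\rm TRAK}-\alpha\,\mathcal I^{\rm DM}\big\|^2\lesssim\delta^2.
$$

The proof is in Appendix B.3.

**Remark 2.8.** By (2), ${\rm LDS}(\mathcal I^{\rm TRAK})/{\rm LDS}^*\to1$ whenever the normalized error is $o(\|\mathcal I^{\rm DM}\|)$. In Example 2.3 with label noise, unweighted TRAK with $k=\lfloor\alpha n\rfloor$ is therefore asymptotically optimal among all attribution methods, using only polylogarithmically many trained models.

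### 2.3 Discussion of our theoretical results

Subsampling damps the influence kernel until $k^*$ degrees of freedom remain. A projection of dimension $k$ damps it until $k$ remain. At $k=k^*$ the two effects agree. The bias that projection creates relative to leave-one-out is then exactly the correction needed to predict retraining.

This also accounts for the simplifications made in practice. For an interpolating model on balanced data, the curvature weights and the ALO denominators are nearly constant across examples, so dropping them changes only the scale. The ridge term can be dropped because the projection supplies it.

## 3 Exact scores in an isotropic model

We next compute the cost of choosing another projection dimension.

**Theorem 3.1.** *Consider (I) with i.i.d. data and $g_i,g_{\rm new}\sim N(0,I_d/d)$. Let the labels be uniformly sub-Gaussian with $\mathbb Ey_i^2$ bounded below; they may depend on $g_i$ in any way. Fix $\alpha\in(0,1)$. Let $n/d\to\gamma\in(0,1)$, $k/n\to\kappa\in(0,1)$, and $n^{c_0}\le M\le n$ for some $c_0>0$. Then, for unweighted TRAK and in probability,*

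$$
{\rm LDS}^*\to\sqrt{\frac{1-\gamma\alpha}{1-\gamma\alpha^2}},\qquad
\frac{{\rm LDS}(\mathcal I^{\rm TRAK})}{{\rm LDS}^*}\to\sqrt{1-\frac{\gamma(\kappa-\alpha)^2}{(1-\gamma\alpha\kappa)^2}},
$$

$$
{\rm LDS}(\mathcal I^{\rm LOO})\le\sqrt{\frac{1-\gamma}{1-\gamma\alpha}}+o_p(1).
$$

*The last bound also holds after any example-by-example rescaling of $\mathcal I^{\rm LOO}$ that does not depend on the test point.*

The proof is in Appendix B.4. The limiting score of TRAK increases up to $\kappa=\alpha$ and then decreases. This is consistent with the non-monotone dependence on $k$ reported by Park et al. (2023).

*Table 2. Limiting LDS at $\alpha=1/2$, evaluated from Theorem 3.1. These are not simulations.*

| $n/d$ | TRAK, $k=0.1n$ | TRAK, $k=0.5n$ (optimal) | TRAK, $k=0.9n$ | Exact leave-one-out |
|---|---|---|---|---|
| 0.50 | 0.886 | 0.926 | 0.862 | $\le0.817$ |
| 0.90 | 0.773 | 0.842 | 0.649 | $\le0.427$ |
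| 0.99 | 0.744 | 0.819 | 0.570 | $\le0.141$ |

## 4 Conclusion and future directions

For stable kernel machines with weak pairwise interactions, TRAK at the critical dimension consistently estimates the optimal linear datamodel. It can predict retraining much better than the leave-one-out influence from which it was derived.

Three questions remain. Condition (A2) excludes strongly interacting pairs, such as memorized near-duplicates, which presumably require a non-diagonal effective curvature. The best $k$ for a small ensemble is not determined here. Finally, in networks that learn features, the gradients themselves depend on the subset.

# Appendix

**Organization of the Appendix.** Section A fixes notation, and Section B proves the theorems. Section C proves the technical lemmas, which do not depend on Section B. Section D verifies the examples.

## A Notation and basic identities

Matrix norms are operator norms unless marked $F$, and $\circ$ is the entrywise product. For a nonnegative vector $x$ with $X={\rm diag}(x)$, let

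$$
B[x]=(I+XK)^{-1},\qquad\Sigma[x]=KB[x]=K^{1/2}(I+K^{1/2}XK^{1/2})^{-1}K^{1/2}.
$$

Let $x^{(j)}$ be $x$ with entry $j$ set to zero. Put

$$
\Sigma^{(j)}=\Sigma[c^{(j)}],\qquad\tau_j=\Sigma^{(j)}_{jj},\qquad\rho_j=\frac{a_j}{1-h_j},\qquad\|z\|_K=\|z\|+\|Kz\|.
$$

The resolvent and Sherman–Morrison identities give

$$
B[x']-B[x]=B[x](X-X')\Sigma[x'],\qquad\Sigma[x']-\Sigma[x]=\Sigma[x](X-X')\Sigma[x'],\tag{8}
$$

$$
\Sigma e_j=(1-h_j)\Sigma^{(j)}e_j,\qquad1-h_j=(1+c_j\tau_j)^{-1}.\tag{9}
$$

From $B[x]=I-X\Sigma[x]$ and the symmetric form of $\Sigma[x]$,

$$
\|B[x]z\|_K\lesssim\|z\|\quad\text{if }\|x\|_\infty,\ \|\Sigma[x]\|\lesssim1,\tag{10}
$$

$$
\|\Sigma[x]\|\le t\iff K\preceq t(I+K^{1/2}XK^{1/2}).\tag{11}
$$

By (A3), scores of the form $\mathcal I_i=g_{\rm new}^\top G^\top x_i$ satisfy

$$
\|\mathcal I\|^2\le\frac{2\Lambda}{n}\sum_i\|x_i\|_K^2.\tag{12}
$$

Let $\Delta_ix$ be the change in a function $x(\xi)$ when bit $i$ is flipped. Then $\mathcal I^{\rm DM}_i=g_{\rm new}^\top G^\top\theta_i$, where $\theta_i=-\mathbb E[\xi_i\Delta_ia]/\alpha$.

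**Monotonicity.** If $u=Ka$ and $u'=Ka'$, then $\sum_l(a'_l-a_l)(u'_l-u_l)\ge0$, with equality only if $u=u'$. By convexity, each index at which $a$ and $a'$ satisfy the same equation (4) contributes a nonpositive term. Hence (4) has a unique solution. There is also at most one solution if equation $i$ is replaced by a prescribed value of $a_i$.

**Good subsets.** Call $\xi$ *good* if the bounds in (A2) hold. Call it *$m$-good* if every subset within Hamming distance $m$ is good. Flipping a bit changes a probability by a factor of at most $\Lambda$, so $\xi$ is 2-good with probability $1-n^{-\omega(1)}$.

For every $\xi$, convexity gives $\|u\|^2\le\|K\|\,a^\top u\le\|K\|\,\|\dot\ell(0)\|\,\|u\|$. Also $\Sigma[x]\preceq K$. Thus all functions of $\xi$ below are bounded by $n^{O(1)}$. Subsets that are not 2-good contribute $n^{-\omega(1)}$ to their expectations, and we absorb these terms without comment.

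## B Proofs of theorems

### B.1 Proof of Theorem 2.4

Steps 1–3 apply to both learners. Put $T_j=(w_j-c_j)(1-h_j)$. By (5), $0\le w_j\le\Lambda$, $|T_j|\le\Lambda$ and $\mathbb ET_j=0$.

**Step 1: The effective system is stable.** On 1-good subsets, Lemma C.1(a) and (11) give

$$
K\preceq2\Lambda\big(I+K^{1/2}{\rm diag}(c^{(i)})K^{1/2}\big),
$$

and $c_j\lesssim c_j(1-h_j)$. Average over these subsets and use $\mathbb E[c_j(1-h_j)]\le w_j$. By (11), $\|\Sigma[w]\|\le\|\Sigma[w^{(i)}]\|\lesssim1$ for every $i$.

**Step 2: Factorization.** By Lemma C.1(c), $\|\alpha\theta_i-\mathbb E[a_iB[c^{(i)}]e_i]\|_K\lesssim\epsilon$. By (8),

$$
\mathbb E\big[a_iB[c^{(i)}]e_i\big]=B[w^{(i)}](\bar a_ie_i+Ze_i),
$$

where $Z_{ii}=0$ and, for $j\ne i$,

$$
Z_{ji}=\mathbb E\big[(w_j-c_j)\Sigma^{(i)}_{ji}a_i\big]=\mathbb E\big[T_j\Sigma^{(j)}_{ji}\rho_i\big].
$$

The last equality uses (9) twice.

We bound $Z$ one row at a time. For a unit vector $z$ with $z_j=0$, the identity $\mathbb ET_j=0$ and Lemma C.3 give

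$$
|(Zz)_j|=\big|{\rm Cov}\big(T_j,\,[\Sigma^{(j)}(\rho\circ z)]_j\big)\big|\lesssim\epsilon.
$$

Hence $\|Z\|_F^2\lesssim n\epsilon^2$. With Step 1 and (10),

$$
\frac1n\sum_i\big\|\alpha\theta_i-\bar a_iB[w^{(i)}]e_i\big\|_K^2\lesssim\epsilon^2.\tag{13}
$$

**Step 3: Leverages.** We record an estimate for later use. Let $Y=\mathbb E[{\rm diag}(w-c)\Sigma]$, so that $Y_{ji}=\mathbb E[T_j\Sigma^{(j)}_{ji}]$. The same covariance argument shows that each row of $Y$ has norm $\tilde O(\epsilon)$. By (8), $\mathbb E\Sigma-\Sigma[w]=\Sigma[w]Y$. With $h^w_j=w_j\Sigma[w]_{jj}$, we obtain

$$
\bar h_j-h^w_j=w_j(\Sigma[w]Y)_{jj}-Y_{jj},\qquad\|\bar h-h^w\|\lesssim\epsilon\sqrt n.\tag{14}
$$

Also, $1-h^w_j=(1+w_j\Sigma[w^{(j)}]_{jj})^{-1}\gtrsim1$.

**Step 4: Conclusion.** For (P),

$$
G^\top B[w^{(i)}]e_i=(H_w-w_ig_ig_i^\top)^{-1}g_i=\frac{H_w^{-1}g_i}{1-h_i^w}.
$$

Since $\bar a_i=\alpha\,\mathbb E[r_i\mid\xi_i=1]$, the theorem follows from (12) and (13). ∎

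### B.2 Proofs of Theorem 2.5 and Corollary 2.6

**Step 1: Existence and stability of $D$.** For diagonal $D\succeq0$ define

$$
\pi_j(D)=\min_{x:\,x_j=1}\Big\{x^\top Lx+\sum_{l\ne j}D_lx_l^2\Big\}=\frac1{[(L+D)^{-1}]_{jj}}-D_j.
$$

With $\lambda=\alpha/(1-\alpha)$, equation (6) reads $\lambda D_j=\pi_j(D)$. Each $\pi_j$ is continuous and nondecreasing, with values in $[1,L_{jj}]$. The iteration $D_j\leftarrow\pi_j(D)/\lambda$, started at zero, therefore increases to a solution.

Since $x^\top Lx\ge1$ when $x_j=1$, we have $\pi_j(tD)\le t\pi_j(D)-(t-1)$ for $t\ge1$. Let $D$ solve (6), and let $D'\succ0$ satisfy $|\lambda D'_j-\pi_j(D')|\le\eta$ for all $j$.

If $t=\max_lD_l/D'_l\ge1$ is attained at $j$, then

$$
\lambda tD'_j=\pi_j(D)\le t(\lambda D'_j+\eta)-(t-1),\quad\text{so }t-1\le t\eta.
$$

If $t=\max_lD'_l/D_l\ge1$ is attained at $j$, then

$$
\lambda D'_j-\eta\le\pi_j(D')\le\lambda D'_j-(t-1),\quad\text{so }t-1\le\eta.
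$$

Taking $\eta=0$ proves uniqueness.

**Step 2: The effective curvatures nearly solve (6).** Now $c=\xi$, so $\Sigma^{(j)}$ does not depend on $\xi_j$. Put $m_j=\mathbb E(1+\tau_j)^{-1}$. Lemma C.1(a) gives $1\lesssim m_j\le1$. By (5),

$$
D'_j:=\frac1{w_j}-1=\frac{1-\alpha}{\alpha m_j}.
$$

The average of $T_j$ over $\xi_j$ alone is

$$
t_j=(1-\alpha)w_j-\frac{\alpha(1-w_j)}{1+\tau_j}.
$$

It has mean zero and is 1-Lipschitz in $\tau_j$. Lemma C.3 gives $\mathbb Et_j^2\lesssim\epsilon^2$.

As $Y_{ji}=\mathbb E[t_j\Sigma^{(j)}_{ji}]$, Cauchy–Schwarz and (9) yield

$$
\sum_jY_{ji}^2\lesssim\epsilon^2\,\mathbb E\sum_j\frac{\Sigma_{ji}^2}{(1-h_j)^2}\lesssim\epsilon^2.
$$

So the columns of $Y$ are also small, and (14) gives $|\bar h_j-h^w_j|\lesssim\epsilon$ for every $j$.

Let $R'=(L+D')^{-1}=B[w]\,{\rm diag}(w)$. Then

$$
R'_{jj}=w_j(1-h_j^w)=\alpha m_j+\tilde O(\epsilon),
$$

and hence $\pi_j(D')=\lambda D'_j+\tilde O(\epsilon)$. Step 1 now gives

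$$
D_j=\frac{1-\alpha}{\alpha m_j}+\tilde O(\epsilon),\qquad1\lesssim D_j\lesssim1.\tag{15}
$$

We have $R-R'=R'(D'-D)R$ and $\|R\|\le1$. By (10), $\|(R-R')z\|_K\lesssim\epsilon\|z\|$ and $\|Rz\|_K\lesssim\|z\|$.

**Step 3: The mean coefficients.** Let $r_j^0$ be the value of $r_j$ when $\xi_j$ is set to zero. For squared loss, $r_j=(1-h_j)r_j^0$ exactly. Therefore

$$
w_j(y-K\bar a)_j-\bar a_j=\mathbb E[T_jr_j^0]=\mathbb E[t_jr_j^0]=\tilde O(\epsilon).
$$

Divide by $w_j$, and use (15) and $|\bar a_j|\lesssim1$. This gives

$$
\|y-L\bar a-D\bar a\|_\infty\lesssim\epsilon,\qquad\|\bar a-Ry\|\lesssim\epsilon\sqrt n.\tag{16}
$$

**Step 4: Conclusion.** We have $B[w^{(i)}]e_i=R'e_i/R'_{ii}$. In $\|\cdot\|_K$, this is within $\tilde O(\epsilon)$ of $Re_i/R_{ii}=D_iRe_i/(1-\alpha)$. Substitute this and (16) into (13), and apply (12). ∎

**Proof of Corollary 2.6.** By Theorem 2.5 and dominated convergence, it suffices to bound both score vectors uniformly in $\alpha$ and $n$.

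For squared loss, $\Delta_ia=\pm r_i^0B[c^{(i)}]e_i/(1+\tau_i)$. Since $\|K\|$ is bounded, $\|\Delta_ia\|=O(|r_i|)$ and $\|r\|=O(\|y\|)$. Thus $\|\mathcal I^{\rm DM}\|=O(1)$.

By Step 1, $1\le\lambda D_j\le\|L\|$, and so $\|R\|\le\alpha$. Then (7) gives $\|\mathcal I^{\rm CF}\|=O(1)$. ∎

### B.3 Proof of Theorem 2.7

On 1-good subsets, the variables $a_j$, $h_j$, $c_j(1-h_j)$ and, for (I), $\nu_j=(1-\xi_j)r_j$ are bounded by $\Lambda$. Apply Hoeffding's inequality to these variables truncated to that event. With probability at least $1-1/n$, all their ensemble averages are within $\tilde O(\sqrt{\log n/M})$ of their means. We condition on such an ensemble and apply Lemma C.5.

**Part (b).** Take $v_j^*=1/D_j$, $q^*=Ry$ and $F^*=G^\top D^{-1}G$. Since $(I+F^*)^{-1}g_i=D_iG^\top Re_i$, the target in Lemma C.5 is $\alpha(1-\alpha)\mathcal I^{\rm CF}$. By (6), (15) and $L\succeq I$,

$$
{\rm tr}\,F^*(I+F^*)^{-1}={\rm tr}\,LR=\alpha n,
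$$

$$
{\rm tr}\,F^*(I+F^*)^{-2}=\sum_jD_j(RLR)_{jj}\ge\sum_jD_jR_{jj}^2\gtrsim n.
$$

Since $\bar\nu=y-L\bar a$, (16) gives $\|q-q^*\|\lesssim\delta\sqrt n$. Lemma C.5 and Theorem 2.5 prove (b).

**Part (a).** The score (3) is unchanged when $v$ and $q$ are multiplied by the same positive number. So unweighted TRAK equals (3) with $v=\mathbf 1/D_1$ and $q=\hat\nu/D_1$. These differ entrywise by $\tilde O(\chi)$ from the choices in (b). Repeat that argument with $\delta+\chi$ in place of $\delta$.

**Part (c).** Take $v^*=w$ and $q^*_j=\bar a_j/(1-h^w_j)$, so that the target is $\alpha\mathcal I^{\rm eff}$. All denominators are $\gtrsim1$. Hence $\|v-v^*\|_\infty\lesssim\delta$, and (14) gives $\|q-q^*\|\lesssim\delta\sqrt n$.

For $F^*=H_w-I$, (14) also gives

$$
{\rm tr}\,F^*(I+F^*)^{-1}=\sum_jh_j^w=k^*+\tilde O(\epsilon n).
$$

The eigenvalues of $F^*$ are within a factor $\Lambda$ of those of $G^\top G$, so ${\rm tr}\,F^*(I+F^*)^{-2}\gtrsim n$. Apply Lemma C.5 and Theorem 2.4. ∎

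### B.4 Proof of Theorem 3.1

All limits are in probability. Rescaling the gradients leaves the scores unchanged and rescales $D$ together with $L=GG^\top$. By Example 2.3, the estimates above therefore apply.

**Step 1: Spectral calculation.** The spectrum of $L$ stays in a compact subset of $(0,\infty)$. By the Marchenko–Pastur law, $m=\lim\frac1n{\rm tr}(L+\mu I)^{-1}$ solves $1/m=\mu+1-\gamma+\gamma\mu m$. Equivalently, for $s\in(0,1]$,

$$
\frac1n{\rm tr}\,L(L+\mu_sI)^{-1}\to s,\qquad\mu_s=\frac{(1-s)(1-\gamma s)}s.
$$

Put $\psi_i^s=G^\top(L+\mu_sI)^{-1}e_i$. The law of $L$ is orthogonally invariant. By concentration on the sphere, the diagonal entries of a bounded function of $L$ are uniformly close to its normalized trace. Thus, uniformly in $i$,

$$
\langle\psi_i^s,\psi_i^t\rangle\to\frac{s-t}{\mu_t-\mu_s}=\frac{st}{1-\gamma st}.
$$

The last expression also holds for $s=t$, by continuity. The squared cosine between $\psi_i^s$ and $\psi_i^t$ therefore tends to

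$$
\frac{(1-\gamma s^2)(1-\gamma t^2)}{(1-\gamma st)^2}=1-\frac{\gamma(s-t)^2}{(1-\gamma st)^2}.\tag{17}
$$

**Step 2: The datamodel.** Since ${\rm tr}\,LR=\alpha n$ and $\chi\to0$, we have $\|D-\mu_\alpha I\|\to0$. By (16), $\|\bar\nu-\mu_\alpha\bar a\|=o(\sqrt n)$ and $\|\bar\nu\|\asymp\|y\|\asymp\sqrt n$. By Theorem 2.5, $\alpha(1-\alpha)\mathcal I^{\rm DM}$ is within $o(1)$ of the scores $\bar\nu_i\,g_{\rm new}^\top\psi_i^\alpha$. Hence

$$
\alpha(1-\alpha)\|\mathcal I^{\rm DM}\|^2=\frac{\alpha\,\|\bar\nu\|^2}{d(1-\alpha)(1-\gamma\alpha^2)}+o(1).
$$

An interpolator satisfies $\|\beta\|^2=y^\top a$. Therefore

$$
\mathbb E_{\rm new}{\rm Var}(f)=\frac{y^\top\bar a-\bar a^\top L\bar a}{d}=\frac{\bar a^\top\bar\nu}{d}=\frac{\|\bar\nu\|^2}{d\mu_\alpha}+o(1).
$$

The ratio of these two quantities gives the limit of ${\rm LDS}^*$.

**Step 3: TRAK.** Let $\mu$ solve ${\rm tr}\,L(L+\mu I)^{-1}=k$, so that $\mu\to\mu_\kappa$. Apply Lemma C.5 with $v=v^*=\mathbf 1/\mu$, $q=\hat\nu/\mu$ and $q^*=\bar\nu/\mu$, using the Hoeffding bound of Appendix B.3. It shows that $\mathcal I^{\rm TRAK}$ is within $o(1)$ of the scores $\bar\nu_i\,g_{\rm new}^\top\psi_i^\kappa$. Now use (2) and Step 1.

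**Step 4: Leave-one-out.** The vector $\beta(\mathbf 1)-\beta(\mathbf 1-e_i)$ lies in the row space of $G$ and is orthogonal to every $g_j$ with $j\ne i$. It is thus a multiple of $\psi_i^1$. Whatever the multiples are, Cauchy–Schwarz bounds the squared cosine with $\mathcal I^{\rm DM}$ by (17) at $(s,t)=(1,\alpha)$, up to $o(1)$. Multiplying by $({\rm LDS}^*)^2$ gives $(1-\gamma)/(1-\gamma\alpha)$. ∎

## C Technical lemmas

Assumption 2.1 is in force throughout this section.

**Lemma C.1 (One flip).** *If $\xi$ is 1-good, then for every $i$:*

*(a) $|r_i|\le\Lambda$, $\ \|\Sigma^{(i)}\|\le2\Lambda$, $\ 1-h_i\gtrsim1$ and $\max_{l\ne i}|\Sigma^{(i)}_{li}|\lesssim\epsilon$.*

*(b) $|\Delta_ia_i|+\|\Delta_iu\|\lesssim1$ and $\max_{l\ne i}|\Delta_iu_l|\lesssim\epsilon$.*

*(c) If $\xi_i=1$, then $\|\Delta_ia+a_iB[c^{(i)}]e_i\|_K\lesssim\epsilon$.*

*Proof.* In this proof, unprimed symbols refer to the good subset obtained by setting $\xi_i=0$. Primed symbols refer to $\xi_i=1$.

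Monotonicity gives $r_i'(u_i'-u_i)\ge0$, and convexity gives $(r'_i-r_i)(u'_i-u_i)\le0$. If $u_i'=u_i$, then $r_i'=r_i$. In every case $|a'_i|=|r'_i|\le|r_i|\le\Lambda$.

Define the Taylor remainder

$$
N(z)_l=-\xi_l\big[\dot\ell_l(u_l+z_l)-\dot\ell_l(u_l)-\ddot\ell_l(u_l)z_l\big].
$$

Then $N(z)_i=0$ and $|N(z)_l|\le\Lambda z_l^2/2$. Put $z^0=a_i'\Sigma e_i$. We have $\|z^0\|\le\Lambda^2$, and $|z^0_l|\le\Lambda\epsilon$ for $l\ne i$. So for every vector $p$,

$$
\|N(z^0+p)\|\le\Lambda^4\epsilon+\Lambda\|p\|^2.
$$

The map $p\mapsto\Sigma N(z^0+p)$ therefore sends the ball of radius $2\Lambda^5\epsilon$ into itself. By Brouwer's theorem it has a fixed point $p$.

Set $z=z^0+p$ and $x=B[c](a'_ie_i+N(z))$. Then $Kx=z$ and $x+c\circ z=a_i'e_i+N(z)$. Hence $a+x$ has $i$th entry $a_i'$ and solves (4) at all other indices. By uniqueness, $a'=a+x$ and $u'-u=z$. This proves (b).

It follows that $\|c'^{(i)}-c\|_\infty\lesssim\epsilon$. By (8),

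$$
\|\Sigma[c'^{(i)}]-\Sigma\|\le\tilde O(\epsilon)\,\|\Sigma[c'^{(i)}]\|.
$$

So $\|\Sigma[c'^{(i)}]\|\le2\Lambda$, and the difference is $\tilde O(\epsilon)$. With (9), this proves (a) for both values of $\xi_i$.

Finally, $\|x-a_i'B[c]e_i\|_K\lesssim\epsilon$ by (10). By (8) and (10), replacing $B[c]$ with $B[c'^{(i)}]$ costs another $\tilde O(\epsilon)$. This proves (c). ∎

For a vector-valued function $x(\xi)$, let $J_x$ be the matrix with columns $\Delta_ix$. Lemma C.1 bounds the columns of $J_u$. The next lemma gives the operator-norm bounds that we need.

**Lemma C.2 (Discrete Jacobians).** *If $\xi$ is 2-good, then $\|J_c\|+\|J_\rho\|\lesssim1$.*

*Proof.* Let ${\rm row}(A)$ and ${\rm col}(A)$ be the largest Euclidean norms of a row and of a column. Both are at most $\|A\|$. Cauchy–Schwarz, applied to $\sum_{l,i}(x_lA_{li})(A'_{li}z_i)$, gives

$$
\|A\circ A'\|\le{\rm row}(A)\,{\rm col}(A').\tag{18}
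$$

We also use that an entrywise bound $|A|\le A'$ implies $\|A\|\le\|A'\|$.

By Taylor's theorem and Lemma C.1(b),

$$
J_a+{\rm diag}(c)J_u=U+N.
$$

Here $U$ is diagonal with $\|U\|\lesssim1$. The matrix $N$ has zero diagonal, $|N|\le\frac\Lambda2J_u\circ J_u$, and ${\rm col}(N)\lesssim\epsilon$. Since $J_u=KJ_a$, we get $J_u=J_0+P$ with $J_0=\Sigma U$ and $P=\Sigma N$. Now $|N|\le\Lambda(J_0\circ J_0+P\circ P)$, so (18) gives

$$
\|P\|\le\Lambda\|N\|\le\Lambda^2\big(\|J_0\|^2+\|P\|\,{\rm col}(P)\big).
$$

As ${\rm col}(P)\lesssim\epsilon$, the last term can be absorbed on the left. Thus $P$, $N$, $J_u$ and $J_a$ have norm $\tilde O(1)$.

Off the diagonal,

$$
(J_c)_{li}=\xi_l\ell_l'''(u_l)(J_u)_{li}+O\big(\Lambda(J_u)_{li}^2\big).
$$

The diagonal entries of $J_c$ and $J_u$ are $\tilde O(1)$. Hence $\|J_c\|\lesssim1$ by (18).

Let $s_l=\Sigma_{ll}$, and let a prime denote the value after flipping bit $i$. With $X={\rm diag}(\Delta_ic)$, identity (8) gives $\Sigma'-\Sigma=-\Sigma X\Sigma+\Sigma X\Sigma'X\Sigma$. Taking diagonals,

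$$
|J_s+(\Sigma\circ\Sigma)J_c|\le\Lambda(\Sigma\circ\Sigma)(J_c\circ J_c).
$$

So $\|J_s\|\lesssim1$.

For products, $J_{x\circ z}={\rm diag}(x)J_z+{\rm diag}(z)J_x+J_x\circ J_z$. For reciprocals, entrywise,

$$
\Delta_i(1/x)=-\frac{\Delta_ix}{x^2}+\frac{(\Delta_ix)^2}{x^2x'}.
$$

Apply these with (18), first to $h=c\circ s$ and then to $\rho=a/(1-h)$. The denominators are $\gtrsim1$ at $\xi$ and at its neighbors, by Lemma C.1(a). ∎

**Lemma C.3 (Concentration).** *Fix $j$ and a deterministic unit vector $z$. Let either $x=z$, or $x=\rho\circ z$ with $z_j=0$. Then ${\rm Var}([\Sigma^{(j)}x]_j)\lesssim\epsilon^2$. In particular, ${\rm Var}(\tau_j)\lesssim\epsilon^2$.*

*Proof.* Put $p=\Sigma^{(j)}x$. By the Efron–Stein inequality, it suffices to show $\sum_i(\Delta_ip_j)^2\lesssim\epsilon^2$ at each 2-good $\xi$. There $\|p\|\lesssim1$. We treat $x=\rho\circ z$. For $x=z$, the terms containing $\Delta_i\rho$ are absent.

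With primes denoting values after flipping bit $i$, (8) gives two expressions:

$$
\Delta_ip=\Sigma'^{(j)}\big(z\circ\Delta_i\rho-p\circ\Delta_ic^{(j)}\big)=\Sigma^{(j)}\big(z\circ\Delta_i\rho-p'\circ\Delta_ic^{(j)}\big).
$$

The first, with Lemma C.2, yields

$$
\sum_i\|\Delta_ip\|^2\lesssim{\rm row}(J_\rho)^2+\|p\|^2\,{\rm row}(J_c)^2\lesssim1.
$$

In the second, the vector in parentheses has $j$th entry zero. Let $\sigma$ be $\Sigma^{(j)}e_j$ with its $j$th entry set to zero. Then $\|\sigma\|_\infty\lesssim\epsilon$ by Lemma C.1(a), and

$$
\Delta_ip_j=\langle\sigma\circ z,\Delta_i\rho\rangle-\langle\sigma\circ p,\Delta_ic\rangle-\langle\sigma\circ\Delta_ic,\Delta_ip\rangle.
$$

Summing squares over $i$,

$$
\sum_i(\Delta_ip_j)^2\lesssim\epsilon^2\Big(\|J_\rho\|^2+\|J_c\|^2\|p\|^2+{\rm col}(J_c)^2\sum_i\|\Delta_ip\|^2\Big)\lesssim\epsilon^2.\qquad∎
$$

In the last two lemmas, $\delta$ is any number with $n^{-1/2}\le\delta\le2\Lambda^{-C_0}$, and expectations are over the projections.

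**Lemma C.4 (Mean of the sketched inverse).** *Let $F\succeq0$ have rank at most $n$, with*

$$
{\rm tr}\,F(I+F)^{-2}\gtrsim n,\qquad|k-{\rm tr}\,F(I+F)^{-1}|\lesssim\delta n.
$$

*For standard Gaussian $S\in\mathbb R^{d\times k}$, the matrix $Q=S(S^\top FS)^{-1}S^\top$ satisfies*

$$
\|(I+F)^{1/2}\,\mathbb EQ\,(I+F)^{1/2}-I\|\lesssim\delta.
$$

*Proof.* By rotation invariance take $F={\rm diag}(\lambda_j)$, and let $s_j$ be the rows of $S$. Put

$$
A=\sum_j\lambda_js_js_j^\top,\qquad A_j=A-\lambda_js_js_j^\top,\qquad\varphi(t)=\sum_j\frac{\lambda_jt}{1+\lambda_jt}.
$$

On $(0,2]$ we have $\varphi'\ge\eta n$ for some $\eta\gtrsim1$. Thus $m=k+\lceil\eta n/2\rceil$ satisfies $m\le\varphi(2)-1\le n$.

*Inverse moments.* Fix $j$. The numbers $2\lambda_l/(1+2\lambda_l)$, $l\ne j$, lie in $[0,1]$ and sum to at least $m$. So $(2\lambda_l)_{l\ne j}$ dominates a convex combination of 0–1 vectors with exactly $m$ ones. The function $\lambda_{\min}(\cdot)^{-2}$ is convex and decreasing. Therefore $\mathbb E\|A_j^{-1}\|^2\le4\,\mathbb E\|W^\dagger\|^4$, where $W$ is a standard Gaussian $k\times m$ matrix.

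Proposition 10.4 of Halko et al. (2011) gives, for $m-k\ge4$ and $t\ge1$,

$$
\mathbb P\Big(\|W^\dagger\|\ge\frac{e\sqrt m}{m-k+1}\,t\Big)\le t^{-(m-k)}.
$$

Hence $\mathbb E\|A_j^{-1}\|^2\lesssim n^{-2}$.

*Concentration.* By Sherman–Morrison, $0\le{\rm tr}A_j^{-1}-{\rm tr}A^{-1}\le\|A_j^{-1}\|$. At most $n$ of the $\lambda_j$ are nonzero, so Efron–Stein gives ${\rm Var}({\rm tr}A^{-1})\lesssim1/n$.

Given $A_j$, the variable $\zeta_j=s_j^\top A_j^{-1}s_j$ has mean ${\rm tr}A_j^{-1}$ and variance at most $2k\|A_j^{-1}\|^2$. With $\vartheta=\mathbb E\,{\rm tr}A^{-1}$, it follows that

$$
\varepsilon_0:=\max_j\mathbb E|\zeta_j-\vartheta|\lesssim n^{-1/2}.
$$

*The mean.* Changing the sign of one row shows that $\mathbb EQ$ is diagonal. Since $Q_{jj}=\zeta_j/(1+\lambda_j\zeta_j)$,

$$
\Big|\mathbb EQ_{jj}-\frac{\vartheta}{1+\lambda_j\vartheta}\Big|\le\frac{\varepsilon_0}{1+\lambda_j\vartheta}.\tag{19}
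$$

We have ${\rm tr}\,FQ=k$, so Jensen's inequality gives $k\le\varphi(\vartheta+\varepsilon_0)$. As $\varphi(1/2)<k$, this forces $\vartheta\ge1/4$. Multiplying (19) by $\lambda_j$ and summing gives $|k-\varphi(\vartheta)|\le4\varepsilon_0n$. The lower bound on $\varphi'$ then yields $|\vartheta-1|\lesssim\delta$. Inserting this in (19) completes the proof. ∎

**Lemma C.5 (Averaged projections).** *Let $v,v^*,q,q^*$ be fixed vectors with*

$$
1\lesssim v_j^*\lesssim1,\qquad\|v-v^*\|_\infty\lesssim\delta,\qquad\|q\|_\infty\lesssim1,\qquad\|q-q^*\|\lesssim\delta\sqrt n.
$$

*Suppose $F^*=G^\top{\rm diag}(v^*)G$ satisfies the hypotheses of Lemma C.4. Put $H=I+F^*$ and $\mathcal I_i^*=q_i^*\,g_{\rm new}^\top H^{-1}g_i$. Then*

$$
\mathbb E\|\mathcal I^{\rm TRAK}-\mathcal I^*\|^2\lesssim\delta^2+1/M.
$$

*Proof.* The matrix $F=G^\top{\rm diag}(v)G$ lies between $(1\pm\tilde O(\delta))F^*$ in the semidefinite order. So it also satisfies the hypotheses of Lemma C.4, and its matrix $Q$ obeys

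$$
\mathbb EQ=H^{-1/2}(I+P)H^{-1/2},\qquad\|P\|\lesssim\delta.
$$

By (A3) and $v_j^*\gtrsim1$,

$$
\|\Gamma^{1/2}H^{-1/2}\|_F\lesssim1,\qquad\|\Gamma^{1/2}H^{-1/2}\|\lesssim n^{-1/2},\qquad\|H^{-1/2}G^\top\|\lesssim1.
$$

The norm of the bias is therefore at most

$$
\|\Gamma^{1/2}H^{-1/2}PH^{-1/2}G^\top{\rm diag}(q)\|_F+\|\Gamma^{1/2}H^{-1}G^\top\|\,\|q-q^*\|\lesssim\delta.
$$

For the variance we use the identity $QFQ=Q$, as do Seth et al. (2026). Since $q_j^2\lesssim v_j$, the variance is at most

$$
\frac1M\mathbb E\|\Gamma^{1/2}QG^\top{\rm diag}(q)\|_F^2\lesssim\frac1M\mathbb E\,{\rm tr}(\Gamma QFQ)=\frac1M{\rm tr}(\Gamma\,\mathbb EQ)\lesssim\frac1M.\qquad∎
$$

## D Confirming our assumptions

Here $C$ and $c_0$ are positive constants independent of $n$. The bounds involving $\xi$ are shown to hold with probability $1-n^{-\omega(1)}$ jointly over the data and $\xi$. By Markov's inequality, they then hold with conditional probability $1-n^{-\omega(1)}$ for all datasets outside an event of vanishing probability.

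### D.1 Verification of Example 2.2

A standard net argument gives $\|G\|\le C$. This yields (A1), (A3) and $\|\Sigma\|\le C$. Logistic residuals are bounded by one.

If $\xi_i=0$ and $l\ne i$, then $\Sigma_{li}=g_i^\top H^{-1}g_l$. The vector $H^{-1}g_l$ is independent of $g_i$ and has norm at most $\|g_l\|$. The sub-Gaussian tail bound gives $|\Sigma_{li}|\le\log n/\sqrt n$, which completes (A2).

For the remaining claims, note that $\|\beta\|^2\le2n\log2$. By independence, held-out examples have $|u_i|\le(\log n)^{2/3}$. By strong convexity, adding example $i$ changes $u_i$ by at most $\|g_i\|^2\le C$. As $1-h_i\ge c_0$, we get $w_i\ge c_0\,\mathbb Ec_i\ge n^{-o(1)}$.

Chebyshev's inequality gives ${\rm tr}K\ge c_0n$, and so ${\rm tr}\,K(I+K)^{-2}$ is of order $n$. Finally, $\dot\ell_i$ has constant sign and $|\dot\ell_i|\ge\ddot\ell_i$, so $|\bar a_i|\ge\mathbb Ec_i$. Since $\|H_w^{-1}g_i\|\ge c_0\|g_i\|$, Theorem 2.4 gives $\|\mathcal I^{\rm DM}\|\ge n^{-o(1)}$.

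### D.2 Verification of Example 2.3

**Scaling.** Rescale so that $\lambda_j(\Gamma)\asymp n^{-1}(n/j)^b$. Keep only the first $\lceil(1+c_0)n\rceil$ eigendirections, and use the lower bound on the least singular value of a rectangular Gaussian matrix. For a large enough constant in the scaling, this gives $GG^\top\succeq2I$ and $G\Gamma G^\top\succeq(c_0/n)I$.

**Covariance comparison.** We use the following bound of Koltchinskii and Lounici (2017). For $m$ independent vectors $x_i\sim N(0,\Gamma')$ and $s\ge1$, with probability at least $1-e^{-s}$,

$$
\Big\|\sum_ix_ix_i^\top-m\Gamma'\Big\|\le C\big(\sqrt{m\|\Gamma'\|\,p}+p\big),\qquad p={\rm tr}\,\Gamma'+s\|\Gamma'\|.
$$

Apply it to $x_i=(tI+n\Gamma)^{-1/2}g_i$. Then $\|\Gamma'\|\le1/n$. By the eigenvalue assumption, ${\rm tr}\,\Gamma'$ is below any prescribed constant $\eta$ once $t$ is a large constant. Take $s=\eta n$, with $\eta$ so small that the bound is at most $\alpha/4$.

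Let $G_\xi$ consist of the selected rows, of which there are at least $\alpha n/2$. It follows that the three matrices

$$
I+G_\xi^\top G_\xi,\qquad I+G^\top G,\qquad I+n\Gamma
$$

are comparable up to constant factors in the semidefinite order. Since ${\rm tr}\,\Gamma(I+n\Gamma)^{-1}\le C$, this gives (A1) and (A3).

**Condition (A2).** Evaluate the comparison at the vector $G^\top x$ to get

$$
\|Lx\|^2\le C\big(x^\top Lx+\|\xi\circ Lx\|^2\big).
$$

As $K=L-I\succeq I$, the same inequality holds for $K$ with another constant. By (11), $\|\Sigma\|\le C$.

Let $\xi_i=0$ and $l\ne i$. The vectors $x=B[c]e_l$ and $a=B[c](\xi\circ y)$ vanish at $i$ and do not depend on example $i$. They satisfy $\|x\|_K\le C$ and $\|a\|_K\le C\sqrt n$. Given the other examples, $\Sigma_{il}=g_i^\top G^\top x$ and $u_i=g_i^\top G^\top a$ are centered Gaussian. By the calculation behind (12), their variances are at most $C/n$ and $C$ on the events above. Hence $|\Sigma_{il}|\le C\log n/\sqrt n$ and $|r_i|\le C\log n$.

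**Balance.** Let $\Pi$ project onto the null space of $G_\xi$. For held-out $i$, we have $1+\tau_i=g_i^\top\Pi g_i$. Also

$$
\Pi\preceq(I+G_\xi^\top G_\xi)^{-1}\preceq C(I+n\Gamma)^{-1}.
$$

So $\Gamma^{1/2}\Pi\Gamma^{1/2}$ has norm at most $C/n$ and trace at most $C$. The Hanson–Wright inequality gives $|1+\tau_i-{\rm tr}\,\Gamma\Pi|\le C\log n/\sqrt n$.

Thus $|\tau_i-\tau_j|\lesssim\epsilon$ when both examples are held out, an event of probability $(1-\alpha)^2$. By Lemma C.3, conditioning on that event changes the means of $(1+\tau_i)^{-1}$ and $(1+\tau_j)^{-1}$ by $\tilde O(\epsilon)$. Hence $|m_i-m_j|\lesssim\epsilon$, and (15) gives $\chi\lesssim\epsilon$.

**Size of the datamodel.** The $i$th entry of $\theta_i$ is $\bar a_i/\alpha$. Since $G\Gamma G^\top\succeq(c_0/n)I$, we get $\|\mathcal I^{\rm DM}\|^2\ge c_0\|\bar a\|^2/n$.

The matrix $R$ does not depend on the labels. As a function of the Gaussian label noise, $\|Ry\|$ is 1-Lipschitz, and its mean square is at least $c_0\sum_jR_{jj}^2\gtrsim n$. Gaussian concentration and (16) give $\|\bar a\|\gtrsim\sqrt n$. Therefore $\|\mathcal I^{\rm DM}\|\gtrsim1$. ∎
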